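# Distributed Interference Cancellation with Many Cooperating Transmitters: No Constant-Gap Formula at Moderate Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar Gaussian multiple access channel in which each of $K$ transmitters knows one additive interference non-causally, and the transmitters are joined by finite-capacity links. For two users the capacity region is known to within a constant gap for all parameters. We show that this does not extend to many users, by embedding every acyclic network coding problem in this single-receiver channel. For each $K\ge134$, no finite formula built from logarithms of semialgebraic functions approximates the sum capacity to within a constant gap, or even to within $o(\log \mathsf{SNR})$. When $K$ is part of the input, it is undecidable whether the loss caused by interference stays bounded as the SNR grows. Both statements also hold for the rate of a single message when all nonzero interference powers equal $\mathsf{SNR}^\alpha$, for any rational $0<\alpha<1$. In contrast, when every interference is strong at the destinations, we find the capacity region of multi-hop Gaussian networks to within a constant gap. That result assumes that no cooperation link enters a destination, and that messages from nodes knowing no interference are wanted by all other destinations.

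## I. Introduction

A transmitter that knows an additive Gaussian interference in advance can code against it at no cost in rate [1]. If the interference is a sum whose terms are known to different transmitters, none of them can do this alone. Under strong interference the weakest transmitter then limits the sum rate, and lattice strategies come close to that limit [2]. Links between the transmitters can relieve the bottleneck. The question is how much they help.

We consider the $K$-user channel
$$y=\sum_{k=1}^K(x_k+s_k)+z .$$
The noise $z\sim\mathcal N(0,1)$ and the interferences $s_k\sim\mathcal N(0,Q_k)$ are independent and white. User $k$ has a message of rate $R_k$ and a power constraint $P_k\ge0$, and it alone knows the whole sequence $s_k$. Before a block of length $N$ is sent, the users confer in finitely many rounds, as in [6]. The link from $u$ to $v$ carries at most $NC_{uv}$ bits in total. Error probabilities are averaged over the messages.

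Wang [3] found the capacity region for $K=2$ to within $3$ and $1.5$ bits, for all powers and link capacities. He then obtained a constant gap for every $K$ without cooperation [4]. Khina et al. [5] treated multiple antennas at high SNR. Without interference, cut-set bounds are tight to within a constant gap in any Gaussian network with one destination [7], [8]. These results suggest a common generalization, a constant-gap formula for $K$ cooperating users. We know of no earlier work that settles whether one exists.

Hardness results are known for other models. Chan and Grant [13] related network coding to the entropy cone, and showed that the difficulty persists for one source and several sinks with nested demands [14]. Kamath et al. [15] reduced multiple unicast to two unicast sessions. Li [21] proved that exact solvability of network coding is undecidable, and [22] concerns the uncomputability of capacity for general Gaussian networks. Our channel has one receiver with one antenna, which wants every message. The difficulty must therefore come from the interference.

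### Main Contribution

We prove that the common generalization does not exist. To any acyclic network coding problem we associate a family of channels with SNR $P$. Their capacity stays within a constant of $\frac12\log P$ if the network problem is asymptotically solvable. Otherwise it loses a positive fraction of $\frac12\log P$. This places the cone of almost entropic vectors inside the pre-log of the channel. Theorems of Matúš [19] and Yashfe [20] then give two conclusions:

- for each fixed $K\ge134$, there is no constant-gap formula of the kind defined in Section II;
- over all $K$, boundedness of the loss is undecidable.

The construction uses interference that lies above the noise but below the signal. Section III shows that this is essential. If each interference is absent or strong, a constant-gap formula exists for every $K$ and every pattern of links. We prove this for multi-hop wireless networks with several destinations, under the two assumptions stated there.

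Several ideas come from earlier work. The masking in Section II is a reversed relative of the gadgets in [14], [15], suggested by the duality between computation and broadcast in [11]. The entropy network adapts [13] and the index coding construction of [16], and its code uses type classes as in [17]. Section III uses quantization followed by random linear maps [7], [10], and precoding for a whole network as in [9]. Lattice methods for sums [11], [12] exploit orthogonal components in the network. We instead bound the number of ways in which linearity can fail.

### Notations

Logarithms are to base 2, $(x)^+=\max\{x,0\}$, and $[n]=\{1,\dots,n\}$. Rounding is $\lfloor x\rceil=\lfloor x+\frac12\rfloor$, applied entrywise. A signal without a time index denotes the whole block. For $P>1$ we write $T=\frac12\log P$.

Let $\overline\Gamma_n$ be the closure of the set of vectors $(H(\xi_I))_{\emptyset\ne I\subseteq[n]}$, where $\xi_1,\dots,\xi_n$ are finite-valued random variables. We use three known facts.

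- **(F1)** $\overline\Gamma_n$ is a convex cone [18].
- **(F2)** $\overline\Gamma_4$ is not polyhedral [19].
- **(F3)** No algorithm decides, given $n$ and an integer vector, whether the vector lies in $\overline\Gamma_n$ [20].

## II. Moderate Interference

We first embed an arbitrary network in the channel. We then choose a network that tests membership in $\overline\Gamma_n$.

### A. Main Result

A *network* $\mathcal G$ is a finite acyclic directed graph with link capacities $c_e>0$ and $J$ sessions. Session $i$ has a rate $r_i>0$, its own source node $\sigma_i$, and a nonempty set of terminals. Sources have no incoming links, terminals have no outgoing links, and no source is a terminal. Any acyclic network coding problem takes this form after pendant nodes are attached. A *demand* is a pair $(i,\tau)$ in which $\tau$ is a terminal of session $i$.

Rates $(r_i')$ are *achievable* if, for every $\eta>0$ and all large $\ell$, some code does the following. It puts at most $\ell c_e$ bits on each link $e$, and it delivers independent uniform messages of $\lfloor\ell(r_i'-\eta)^+\rfloor$ bits with error probability at most $\eta$. The *deficiency* $\delta(\mathcal G)$ is the least $\delta\ge0$ for which the rates $(r_i-\delta)^+$ are achievable.

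Fix $0<\alpha<1$. For a terminal $\tau$, let $r_\tau$ be the sum of the rates it demands, and put $r_\Sigma=\sum_\tau r_\tau$. After scaling all rates and capacities by a common factor, we may assume
$$r_i<\alpha\ \text{ for all } i,\qquad r_\Sigma<1-\alpha. \tag{1}$$

We now define a channel for each $P>1$. Its users are:

- the nodes of $\mathcal G$;
- a *hub*, an *owner* and a *collector*;
- a *masker* $\mathsf m_{i\tau}$ and a *splitter* $\mathsf s_{i\tau}$ for each demand $(i,\tau)$.

The hub has power $P$, and all other users have power $0$. The collector and the sources $\sigma_i$ know interferences $s_c$ and $s_i$ of power $P^\alpha$. The owner knows an interference $s_o$ whose power is given below. All other interference powers are $0$. In the following list of links, $\tau_1,\dots,\tau_l$ are the terminals of session $i$.

| Link | Capacity$/T$ |
|---|---|
| each link $e$ of $\mathcal G$ | $c_e$ |
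| owner $\to$ collector, and owner $\to$ each masker | $1$ |
| each link of the chain $\sigma_i\to\mathsf m_{i\tau_1}\to\mathsf s_{i\tau_1}\to\cdots\to\mathsf m_{i\tau_l}\to\mathsf s_{i\tau_l}\to$ collector | $r_i$ |
| $\mathsf s_{i\tau}\to\tau$ | $r_i$ |
| $\sigma_i\to$ collector | $\alpha-r_i$ |
| collector $\to$ hub | $\alpha$ |
| terminal $\tau\to$ hub | $r_\tau$ |
| owner $\to$ hub | $1-\alpha-r_\Sigma$ |

The links into the hub have total capacity $T$. We treat two settings together.

- *Sum setting:* $s_o$ has power $P$, and $\mathsf C$ is the sum capacity.
- *Single-message setting:* $s_o=0$, only the owner has a message, and $\mathsf C$ is its largest achievable rate.

Without interference, $\mathsf C$ would be within $\frac12$ bit of $T$ in both settings. Put $g=2\log(J+3)+8$.

**Lemma II.1 (Outer Bound).** In both settings, $\mathsf C\le\big(1-\delta(\mathcal G)/4\big)T+g$.

*Proof.* See Appendix A-1. ∎

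**Lemma II.2 (Achievable Rate).** In both settings, if $\delta(\mathcal G)=0$ then $\mathsf C\ge T-g$.

*Proof.* The scheme is given in Section II-B. ∎

The mechanism is as follows. Part of $s_i$ can reach the collector only through the chain of session $i$. The same chain links must also carry the owner's data to the terminals, so each carries a mixture of the two. The hub's incoming links have no room for this mixture. Each terminal must therefore remove the contribution of $s_i$, which it can learn only through $\mathcal G$.

Next let $n\ge2$ and $\varphi\in(0,1)^{2^n-1}$, with coordinates indexed by the nonempty sets $I\subseteq[n]$. Put $\beta=\sum_i\varphi(\{i\})$. The network $\mathcal G(\varphi)$ has a session $0$ of rate $1$, and sessions $i\in[n]$ of rates $\varphi(\{i\})$. Each source has a link to a node $\mathsf e$, with capacity equal to its rate. Node $\mathsf e$ has a link of capacity $\beta$ to a node $\mathsf d$, which has a link of capacity $\beta$ to every terminal. Each $I$ has two terminals:

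- $\tau_I$ demands session $0$. It has a link of capacity $\varphi(\{i\})$ from each $\sigma_i$ with $i\in I$, and a link of capacity $1-\varphi(I)$ from $\sigma_0$.
- $\tau_I'$ demands every session $i\in I$. It has a link of capacity $\varphi(I)$ from $\sigma_0$.

**Lemma II.3 (Entropy Network).** $\delta(\mathcal G(\varphi))=0$ if and only if $\varphi\in\overline\Gamma_n$.

*Proof.* See Section II-B for the code and Appendix A-2 for the converse. ∎

**Theorem II.4 (Entropy Cone).** Fix a rational $0<\alpha<1$ and $n\ge2$, and let $K_n=(n+4)2^n+n+2$. In either setting there is a family of $K_n$-user channels, indexed by $P>1$ and $\varphi\in(0,1)^{2^n-1}$, with the following properties. Each link capacity is $T$ times a rational affine function of $\varphi$. If $\varphi\in\overline\Gamma_n$, then $|\mathsf C-T|\le2\log(n+4)+8$ for all $P$. If $\varphi\notin\overline\Gamma_n$, then $\limsup_{P\to\infty}\mathsf C/T<1$.

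*Proof.* The network $\mathcal G(\varphi)$ has $2^{n+1}+n+1$ nodes and $2^n-1+n2^{n-1}$ demands, so the channel has $K_n$ users. Scale the network by a rational factor, depending only on $n$ and $\alpha$, that ensures (1) for all $\varphi$. Apply Lemmas II.1–II.3 with $J=n+1$. ∎

A *formula* is a finite expression formed from terms $\log f$ by real linear combinations, maxima and minima. Here each $f$ is a positive semialgebraic function of the parameters $P_k$, $Q_k$ and $2^{C_{uv}}$.

The bounds in [3], [4] are formulas. By the Tarski–Seidenberg theorem, so is the optimum of a formula with rational weights over finitely many power splits or correlation coefficients. If a rate region is given by finitely many linear inequalities with constant coefficients and formulas as right-hand sides, then its largest sum rate is a formula, by linear programming duality.

**Theorem II.5 (No Constant-Gap Formula).** Let $K\ge134$. No formula $\Phi$ is within a constant of the sum capacity of all $K$-user channels. More precisely, for every rational $0<\alpha<1$, every formula $\Phi$ and either setting, some $\varphi$ in the family with $n=4$ has
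$$\limsup_{P\to\infty}\frac{|\mathsf C-\Phi|}{\log P}>0 .$$

*Proof.* We have $K_4=134$, and further users may be left idle. See Appendix B-1. ∎

**Theorem II.6 (Undecidability).** Fix a rational $0<\alpha<1$ and either setting. No algorithm decides, given $n$ and a rational $\varphi$, whether $\frac12\log P-\mathsf C$ stays bounded as $P\to\infty$.

*Proof.* Take an integer vector as in (F3). Reject it unless it is nonnegative, monotone and subadditive. Delete each element whose singleton has value $0$, which does not affect membership. Accept if at most one element remains. Otherwise scale the vector into the open unit cube, using (F1), and apply Theorem II.4. ∎

### B. Achievability

We first prove Lemma II.2. Let $q=2^{\lfloor\alpha T\rfloor}$ and $\bar q=q\,2^{\lfloor(1-\alpha)T\rfloor}$. Then $T-2\le\log\bar q\le T$. We use the link budgets of $N$ channel uses to transmit during $N'=\lfloor(1-\epsilon)N\rfloor$ of them. The hub and the owner have codeword symbols $w_h[t],w_o[t]\in\mathbb Z_{\bar q}$. We take $w_o=0$ in the sum setting and $w_h=0$ in the single-message setting.

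*Encoding*

1\) *Quantization.* For $j\in\{c,1,\dots,J\}$, the user who knows $s_j$ forms $u_j[t]=\lfloor s_j[t]\rceil\bmod q$. The owner writes
$$(\lfloor s_o[t]\rceil-w_o[t])\bmod\bar q=q\,v[t]+u_o[t],\qquad0\le u_o[t]<q .$$
It sends $(v,u_o)$ to the collector and to every masker.

2\) *Heads and pads.* View $u_i$ and $v$ as bit strings, extended by zeros when necessary. The *head* of $u_i$ is its first $n_i=\lceil N'r_iT\rceil$ bits. The rest of $u_i$ has at most $N'(\alpha-r_i)T$ bits and goes directly to the collector. From $v$, cut a separate *pad* of $n_i$ bits for each demand $(i,\tau)$. The rest of $v$ has at most $N'(1-\alpha-r_\Sigma)T$ bits and goes directly to the hub.

3\) *Chains.* Source $\sigma_i$ sends its head along its chain. Each masker removes the previous pad, if there is one, and adds its own pad modulo 2. Each splitter copies its input to both of its outgoing links. The collector removes the last pad, and so learns all of $u_i$.

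4\) *The network.* The heads are also sent through $\mathcal G$ by a code with $\ell=NT$. They fit for small $\eta$ and large $N$, since $\delta(\mathcal G)=0$. Adding independent uniform strings to the inputs of this code makes its error probability at most $\eta$ on average, and we fix a good choice of these strings. Each terminal decodes its heads, recovers its pads from the splitters' symbols, and sends the pads to the hub. The hub now knows $v$.

5\) *Transmission.* The collector sends $f[t]=(u_o[t]+\sum_ju_j[t])\bmod q$ to the hub. The hub transmits
$$x[t]=(w_h[t]-q\,v[t]-f[t])\bmod\bar q .$$
This satisfies $x[t]^2\le P$.

*Decoding*

Suppose that the network code makes no error. Dropping the time index, define the integers
$$c=\frac{u_o+\sum_j\lfloor s_j\rceil-f}{q},\qquad e=\lfloor y\rceil-x-\lfloor s_o\rceil-\sum_j\lfloor s_j\rceil .$$
Then
$$\lfloor y\rceil\equiv w_h+w_o+qc+e\pmod{\bar q}.$$
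Both $|e-z|$ and $|c-\sum_js_j/q|$ are at most $(J+3)/2$. Since $q^2\ge P^\alpha/4$, the variance of $\sum_js_j/q$ is at most $4(J+1)$. Hence $c$ and $e$ have root mean square at most $(3J+7)/2$.

An integer variable with second moment $\rho^2$ has entropy at most $\frac12\log(2\pi e(\rho^2+\frac1{12}))$. So $H(c)$ and $H(e)$ are at most $\log(J+3)+3$. With a uniform input, the memoryless channel from $w_h+w_o$ to $\lfloor y\rceil$ has mutual information at least
$$\log\bar q-H(c)-H(e)\ge T-g .$$
Use a good code for this channel, and let $\eta$ and $\epsilon$ tend to $0$. This proves Lemma II.2.

*The code for $\mathcal G(\varphi)$*

Let $\varphi\in\overline\Gamma_n$. Choose $\xi_1,\dots,\xi_n$ with rational joint probabilities and $|H(\xi_I)-\varphi(I)|<\epsilon$ for all $I$, where $\epsilon<1-\varphi([n])$. Let $\mathcal T$ be the set of length-$m$ sequences with exactly this joint type. Let $\mathcal T_I$ be its projection on the components in $I$. Then $\log|\mathcal T_I|=mH(\xi_I)+o(m)$. By permutation symmetry, all fibers of the projection have the same size.

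The message $U$ of session $0$ ranges over $\mathcal T\times[\lfloor2^m/|\mathcal T|\rfloor]$. Let $\pi_i(U)\in\mathbb Z_{|\mathcal T_{\{i\}}|}$ be the index of its $i$th projection. The message $X_i$ of session $i$ ranges over the same group.

Node $\mathsf e$ sends $(X_i+\pi_i(U))_{i\in[n]}$, which $\mathsf d$ forwards to all terminals. Source $\sigma_0$ sends the projection of $U$ in $\mathcal T_I$ to $\tau_I'$, which recovers $X_I$. It sends the position of $U$ in its fiber to $\tau_I$. That terminal also receives $X_I$, so it finds the projection and then $U$.

This code makes no errors. Link $e$ carries at most $m(c_e+n\epsilon)+o(m)$ bits, and message $i$ has at least $m(r_i-\epsilon)-o(m)$ bits. All $c_e$ are positive. Repeating the code and letting $\epsilon\to0$ therefore gives $\delta(\mathcal G(\varphi))=0$.

We end the section with two remarks.

**Remark II.7.** Theorem II.5 does not cover optimization over variable time-sharing fractions, which can give nonlinear pre-logs. Theorem II.6 still applies. Since the theory of real closed fields is decidable, no algorithm can produce, for each $K$, a semialgebraic description of the pre-log with rational coefficients.

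**Remark II.8.** We have not proved that $\mathsf C$ is impossible to approximate numerically. By Lemmas II.1 and II.2, an algorithm with a computable gap depending only on $K$ would distinguish $\delta(\mathcal G)=0$ from $\delta(\mathcal G)\ge\epsilon$, for every network with rational data and every $\epsilon>0$. Whether a formula exists for $3\le K\le133$ remains open.

## III. Strong Interference

The obstruction disappears when the interference is strong. This holds even if cooperation takes place over the air, through relays, and there are several destinations.

### A. Main Result

There are $\nu$ nodes, and node $v$ has $a_v$ transmit and $b_v$ receive antennas. Put $a=\sum_va_v$ and $A=\sum_v(a_v+b_v)\ge1$. With $x[t]$ the stack of all inputs, node $v$ receives
$$y_v[t]=H_vx[t]+\sum_{k\in\mathcal K}s_{vk}[t]+z_v[t].$$
The noises have unit variance, and node $v$ has average power at most $a_v$. The entries of $s_{vk}$ have variance $Q_{vk}$. All noise and interference entries are independent Gaussians.

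Each *dirty* node $k\in\mathcal K$ knows $s_k=(s_{vk})_v$ non-causally. In this section $K=|\mathcal K|$. Nodes act causally on what they receive. Links of capacities $C_{uv}$ may be used before and between channel uses.

Message $j$ has rate $R_j$, one source, and a nonempty set $D_j$ of destinations that does not contain the source. It is *clean* if its source is not dirty. Put $D=\bigcup_jD_j$ and $\rho_v=\sum_{j:v\in D_j}R_j$. For a set $\Omega$ of nodes, let $H_\Omega$ be the channel matrix from $\Omega$ to its complement, and put
$$c(\Omega)=\tfrac12\log\det(I+H_\Omega H_\Omega^{\mathsf T})+\sum_{u\in\Omega,\,v\notin\Omega}C_{uv}.$$

We make two assumptions.

- **(S)** No link enters a destination, and $Q_{vk}\ge1+a\|H_v\|^2$ for all $v\in D$ and $k\in\mathcal K\setminus\{v\}$. Here $\|\cdot\|$ is the operator norm.
- **(T)** Each clean message is wanted by all destinations other than its source.

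Assumption (T) always holds for one destination. It also holds for arbitrary traffic, including multiple unicast, when all sources are dirty.

**Lemma III.1 (Outer Bounds).** Under (S), achievable rates satisfy, for every $\Omega$,
$$\sum_{j:\ \text{source in }\Omega,\ D_j\not\subseteq\Omega}R_j\le c(\Omega)+A, \tag{2}$$
$$\sum_{v\in D\setminus\Omega}\rho_v\le c(\Omega)+A\qquad\text{if }\Omega\cap\mathcal K\ne\emptyset. \tag{3}$$

*Proof.* See Appendix A-3. ∎

**Lemma III.2 (Achievable Rates).** Assume (T), and put $\lambda=A\log(7K+11)$. Positive rates are achievable if every $\Omega$ with $D\not\subseteq\Omega$ satisfies
$$\sum_{v\in D\setminus\Omega}(\rho_v+2\lambda)<c(\Omega)-A/2\qquad\text{if }\Omega\cap\mathcal K\neq\emptyset, \tag{4}$$
$$\sum_{j\in\mathcal J}R_j+2\lambda<c(\Omega)-A/2 \tag{5}$$
for each nonempty set $\mathcal J$ of clean messages with sources in $\Omega$. One code works for all interference sequences.

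*Proof.* The scheme is given in Section III-B. ∎

**Theorem III.3 (Constant Gap to Optimality).** Assume (S) and (T), and put $G=A\,(2\log(K+1)+9)$. If $(R_j)$ satisfies (2) and (3), then $((R_j-G)^+)$ is achievable.

*Proof.* See Appendix B-2. ∎

In particular, the channel of Section I has a constant-gap formula whenever each $Q_k$ is either $0$ or at least $1+a\sum_uP_u$. Here $a$ is the number of users with positive power.

### B. Achievability

Choose $\epsilon>0$ so that (4) still holds with $2\lambda+2\epsilon$ in place of $2\lambda$, and (5) with $2\lambda+\epsilon$. Let $\Lambda$ be the largest $\ell_1$ norm of a row of the full channel matrix $H$. Fix an odd prime $p>2\Lambda+1$, and define $\iota:\mathbb F_p\to(-1,1)$ by $\iota(j)=2j/p$ for $|j|<p/2$.

We use $B$ blocks of length $L$, so $N=LB$. The number $B$ is large and fixed, and $L\to\infty$. For $v\in D$ put
$$m_v=\lfloor N(\rho_v+2\lambda+\epsilon)/\log p\rfloor .$$

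A *run* is specified by a seed $u_v\in\mathbb F_p^{1+\mu}$ at each node and a real disturbance sequence $\Delta=(\Delta_v[t])$. We take $\mu\ge L+\sum_vm_v$, and large enough to hold all the messages. The *state* of a node is its seed followed by everything it has stored.

In each block, node $v$ multiplies its state by a fresh matrix. The result consists of a vector $\xi_v\in\mathbb F_p^{La_v}$ and $\lfloor LC_{vu}/\log p\rfloor$ symbols for each outgoing link. The node transmits $\iota(\xi_v)$. It stores its incoming link symbols and the values
$$\lfloor H_v\iota(\xi[t])+\Delta_v[t]\rceil\bmod p .$$
After the last block, destination $v$ applies one more matrix to its state and obtains $O_v(u,\Delta)\in\mathbb F_p^{m_v}$. All matrices have independent uniform entries.

The physical network performs the run with $\Delta=z+\sum_ks_k$. The map $O=(O_v)$ is not additive, but it fails to be so in few ways.

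**Claim III.4 (Carries).** There is a set $\mathcal Z$ of at most $2^{N\lambda}$ disturbances, independent of the matrices, with the following property. For any seeds $u^0,\dots,u^{3K}$, any disturbances $\Delta^1,\dots,\Delta^{3K}$, and any $z$ with $|z|^2\le1.1N\sum_vb_v$, some $\Delta^0\in\mathcal Z$ satisfies
$$O\Big(\sum_{i\ge0}u^i,\ z+\sum_{i\ge1}\Delta^i\Big)=\sum_{i\ge0}O(u^i,\Delta^i).$$

**Claim III.5 (Separation).** Fix two runs in which every seed has first coordinate $1$. Let $\Omega_0$ and $\Omega^*$ be the sets of nodes at which their seeds and their final states differ, respectively. If $c(\Omega')-A/2\ge\beta>0$ whenever $\Omega_0\subseteq\Omega'\subseteq\Omega$, then
$$\Pr(\Omega^*=\Omega)\le\theta\,2^{-L(B-\nu)\beta},$$
where $\theta$ depends only on $p$, $B$ and $\nu$. Given $\Omega^*$, the outputs agree at destinations outside $\Omega^*$. At destinations $v\in\Omega^*$ they agree independently, with probabilities $p^{-m_v}$.

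Both claims are proved in Appendix C.

*Encoding*

1\) *Steering.* Fix $k\in\mathcal K$, and let $\mathbb G_k=\prod_{v\in D\setminus\{k\}}\mathbb F_p^{m_v}$. Consider the run with no disturbance, seed $(1,\zeta)$ at $k$, and seed $(1,0)$ elsewhere. Let $F_k(\zeta)\in\mathbb G_k$ be its outputs.

Given the matrices, let $\chi_k$ be the probability that $F_k(\zeta)=F_k(\zeta')$ for independent uniform $\zeta,\zeta'$. By Claim III.5,
$$\mathrm E\big[|\mathbb G_k|\chi_k\big]\le|\mathbb G_k|p^{-\mu}+\sum_{\Omega\ni k}\Pr(\Omega^*=\Omega\mid\zeta\ne\zeta')\,p^{\sum_{v\in D\setminus\Omega}m_v}.$$
The sets $\Omega\supseteq D$ contribute at most $1$ in total. For any other $\Omega$, condition (4) lets us take $\beta=\sum_{v\in D\setminus\Omega}(\rho_v+2\lambda+2\epsilon)$. For large $B$ its term tends to $0$.

Thus the expectation is at most $1+o(1)$. Since $|\mathbb G_k|\chi_k\ge1$ always, Markov's inequality gives $|\mathbb G_k|\chi_k<2$ with probability tending to $1$. The image of $F_k$ then contains more than half of $\mathbb G_k$. Consequently *every* element of $\mathbb G_k$ has the form $F_k(\zeta)+F_k(\zeta')$.

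2\) *Dirty nodes.* Arrange the non-clean messages wanted by $v$ in separate coordinates of a vector $f_v$ over $\mathbb F_p$. Write $f_v=\sum_kf_{kv}$, where $f_{kv}$ holds the messages from $k$. Let $E_v$ be an independent uniform matrix with $m_v$ rows.

Node $k$ simulates the run with zero seeds and disturbance $s_k$. It then picks two steering runs so that the outputs of its three runs add up to $E_vf_{kv}$ at every destination $v\ne k$.

3\) *Seeds.* Let $w$ be the tuple of clean messages. In the seed $u(w)$, each node has a $1$ followed by its own clean messages. The network is operated with $u(w)$ plus the seeds of all $2K$ steering runs. Each node knows its own component of this sum.

*Decoding*

A dirty destination first subtracts the outputs of its own three runs. The noise satisfies the condition of Claim III.4 with probability tending to $1$. In that case destination $v$ holds
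$$O_v(u(w),\Delta^0)+E_vf_v\qquad\text{for some }\Delta^0\in\mathcal Z .$$
It searches for a consistent triple $(w',f',\Delta')$, where $\Delta'\in\mathcal Z$ and $w'$ agrees with its own messages. An error requires
$$O_v(u(w),\Delta)-O_v(u(w'),\Delta')=E_v(f'-f_v) \tag{6}$$
for some $\Delta,\Delta'\in\mathcal Z$ and $(w',f')\ne(w,f_v)$. Fix $w$. By (T), there are at most $2^{N\rho_v+O(1)}$ choices of $(w',f'-f_v)$.

If $f'\ne f_v$, then (6) has probability $p^{-m_v}$. If $f'=f_v$, then $w'$ differs from $w$ on a nonempty set $\mathcal J$ of total rate $R_{\mathcal J}$. By Claim III.5 and (5), the probability of (6) is then at most
$$p^{-m_v}+2^\nu\theta\,2^{-L(B-\nu)(R_{\mathcal J}+2\lambda+\epsilon)} .$$
For each $\mathcal J$ there are at most $2^{NR_{\mathcal J}+O(1)}$ such $w'$. There are at most $2^{2N\lambda}$ pairs $(\Delta,\Delta')$. For large $B$ the union bound therefore tends to $0$.

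Hence some choice of matrices allows steering at every dirty node, and admits (6) for only a vanishing fraction of the tuples $w$. Neither property involves the interference. This proves Lemma III.2.

**Remark III.6.** We have not optimized the gap $G$. Theorem III.3 does not include the moderate-interference part of the two-user theorem in [3]. By Theorem II.5, no formula can cover that regime for $134$ or more users.

## Appendix A: Converse Proofs

### 1. Proof of Lemma II.1

Consider a code of length $N$ and total rate $R$, with messages $W$. In the sum setting put $M=W$ and $\omega=s_o$. In the single-message setting let $M$ be constant and put $\omega=W$. In both settings $M,\omega,s_c,s_1,\dots,s_J,z$ are independent. Put $S=s_c+\sum_is_i$.

The link graph is acyclic. So everything a user sends is a function of its own message, its own interference and its incoming symbols. Let $V$ collect the symbols that reach the hub from the owner and the terminals. Let $E$ consist of $V$ and the collector's symbol. Then $H(E)\le NT$, and the hub's input $x$ is a function of $(M,E)$.

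Put $\kappa=\frac12\log(2J+7)$ and
$$\gamma=N(T+2\kappa-R+\epsilon_N),$$
where $\epsilon_N\to0$ is the term from Fano's inequality. The average power of $y$ is at most $(1+\sqrt{J+2})^2P+1\le(2J+7)P$. Since $I(W;y)\ge N(R-\epsilon_N)$, we get
$$h(y|W)-h(z)\le\gamma-N\kappa. \tag{7}$$

1\) *The hub's links are filled by $\omega$.* We claim that
$$I(\omega;E|M,S)\ge NT-\gamma+N\kappa. \tag{8}$$
In the single-message setting, this follows from $I(W;y)\le I(W;E,S)=I(W;E|S)$. In the sum setting, it follows from (7) and
$$h(y|M)\ge h(s_o+z|M,S,E)\ge h(z)+NT-I(s_o;E|M,S).$$

By (8), $H(V|M,\omega,S)\le\gamma-N\kappa$. Now $V$ is a function of $(M,\omega,s_1,\dots,s_J)$ and does not involve $s_c$. Hence
$$I(V;S|M,\omega)\le I(s_1,\dots,s_J;S)=\tfrac N2\log(J+1)\le N\kappa .$$
Adding the two bounds gives
$$H(V|M,\omega)\le\gamma. \tag{9}$$

Let $V_\tau$ be the symbol that terminal $\tau$ sends to the hub. By (8), $H(E|M)\ge NT-\gamma$. The other links into the hub carry at most $(1-r_\tau)NT$ bits, so $H(V_\tau|M)\ge r_\tau NT-\gamma$. With (9), this gives
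$$I(V_\tau;\omega|M)\ge r_\tau NT-2\gamma. \tag{10}$$

2\) *Each masker must pass on its source's interference.* Fix a demand $(i,\tau)$. Let $Z_{i\tau}$ be the symbol sent by $\mathsf m_{i\tau}$, which is a function of $(M,\omega,s_i)$. Let $B_i$ be the symbol on the direct link from $\sigma_i$ to the collector. Put $\Psi=(M,\omega,s_c,(s_j)_{j\ne i})$.

The remainder of chain $i$ is determined by $(M,\omega,Z_{i\tau})$. So $x$ is determined by $(\Psi,V,B_i,Z_{i\tau})$. Using (7) and then (9),
$$\begin{aligned}\gamma&\ge h(s_i+z|\Psi,V,B_i,Z_{i\tau})-h(z)\\&\ge\alpha NT-H(V,B_i,Z_{i\tau}|\Psi)\\&\ge\alpha NT-\gamma-(\alpha-r_i)NT-H(Z_{i\tau}|M,\omega).\end{aligned}$$
Thus
$$H(Z_{i\tau}|M,\omega)\ge r_iNT-2\gamma. \tag{11}$$

3\) *Each terminal must know that interference.* Let $Y_\tau$ be what $\tau$ receives on the links of $\mathcal G$. It is a function of $(M,s_1,\dots,s_J)$, and so is independent of $\omega$ given $M$. Let $Z_\tau$ collect the symbols $Z_{i\tau}$ over the demands of $\tau$. It has at most $r_\tau NT$ bits. Since $V_\tau$ is a function of $(M,Z_\tau,Y_\tau)$, (10) gives
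$$r_\tau NT-2\gamma\le I(Z_\tau;\omega|M,Y_\tau)\le r_\tau NT-H(Z_\tau|M,\omega,Y_\tau).$$
Hence $H(Z_{i\tau}|M,\omega,Y_\tau)\le2\gamma$. Together with (11),
$$I(s_i;Y_\tau|M)=I(s_i;Y_\tau|M,\omega)\ge I(Z_{i\tau};Y_\tau|M,\omega)\ge r_iNT-4\gamma. \tag{12}$$

4\) *A code for $\mathcal G$.* Use the given code's functions on the links of $\mathcal G$ repeatedly, with a fixed typical sequence of values of $M$ known to all nodes. Let $\sigma_i$ map its message to a codeword drawn i.i.d. from the law of $s_i$. Each terminal decodes each session it demands, treating the others as noise.

The usual random coding argument achieves $\min_\tau I(s_i;Y_\tau|M)$ bits per repetition, for all sessions at once. Each repetition uses at most $NTc_e$ bits on link $e$. By (12), $\delta(\mathcal G)\le4\gamma/(NT)$. That is,
$$R\le\big(1-\delta(\mathcal G)/4\big)T+2\kappa+\epsilon_N .$$
Since $2\kappa\le g$, the lemma follows. ∎

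### 2. Converse Part of Lemma II.3

Suppose that $\delta(\mathcal G(\varphi))=0$. Take codes with $\eta\to0$ and $\ell\to\infty$, and messages $U,X_1,\dots,X_n$. Let $Y$ be the symbol sent by $\mathsf e$. Fano's inequality at $\tau_I'$ gives
$$H(X_I|Y)\le\ell\varphi(I)+o(\ell).$$

The link from $\sigma_0$ to $\tau'_{[n]}$ carries a function of $U$. So $H(X_{[n]}|Y,U)=o(\ell)$, and $H(Y|U)\ge\ell\beta-o(\ell)$. Since $H(Y)\le\ell\beta$, we obtain $H(U|Y)=\ell-o(\ell)$.

Fano's inequality at $\tau_I$ gives $H(U|Y,X_I)\le\ell(1-\varphi(I))+o(\ell)$. Hence
$$H(X_I|Y)\ge I(X_I;U|Y)\ge\ell\varphi(I)-o(\ell).$$
The vectors $(H(X_I|Y)/\ell)_I$ lie in $\overline\Gamma_n$ by (F1), and they converge to $\varphi$. ∎

### 3. Proof of Lemma III.1

Let $\Xi$ consist of the sequence $H_\Omega x_\Omega[t]+z_{\Omega^c}[t]$ and all link symbols sent from $\Omega$ to $\Omega^c$. Let $\Sigma$ be the time-averaged second moment matrix of $x_\Omega$. The power constraints give $\det(I+\Sigma)\le2^a$. Also,
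$$\det(I+H_\Omega\Sigma H_\Omega^{\mathsf T})\le\det(I+\Sigma)\det(I+H_\Omega H_\Omega^{\mathsf T}).$$
Each noise sample is independent of all that precedes it. The chain rule and the Gaussian entropy bound therefore give
$$I(W,(s_k)_{k\in\mathcal K};\Xi)\le N\big(c(\Omega)+a/2\big), \tag{13}$$
where $W$ denotes all messages.

1\) *Bound (2).* Everything in $\Omega^c$ is determined by $\Xi$, the interferences, and the messages not counted in (2). So Fano's inequality and (13) give (2).

2\) *Bound (3).* Fix $k\in\Omega\cap\mathcal K$. Put $D'=D\setminus\Omega$ and $s=(s_{vk})_{v\in D'}$, and let $U$ collect all other interference components.

For $v\in D'$, subtract the known components $U$ from $y_v$. By (S), the remainder has average power at most $4Q_{vk}$ per antenna. Reveal to $v$ both $U$ and all messages it does not want. Fano's inequality gives
$$N(\rho_v-\epsilon_N)\le h(s_{vk})+Nb_v-h(y_v|U,W).$$

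Given $(U,W,\Xi)$ and the past of $y_{D'}$, the current inputs of all nodes in $\Omega^c$ are determined, by induction on time. Thus $y_{D'}[t]-s[t]$ is a function of these variables. In particular, given $(U,W,\Xi)$, the pasts of $y_{D'}$ and $s$ determine each other. By the chain rule and (13),
$$\begin{aligned}\sum_{v\in D'}h(y_v|U,W)&\ge h(y_{D'}|U,W,\Xi)=h(s|U,W,\Xi)\\&\ge h(s)-N\big(c(\Omega)+a/2\big).\end{aligned}$$
Summing the Fano bounds over $v\in D'$ gives (3). ∎

## Appendix B: Gap Analysis

### 1. Proof of Theorem II.5

For $\varphi\in(0,1)^{15}$ put $d(\varphi)=\limsup_{P\to\infty}\mathsf C/T$. By Theorem II.4, $d\le1$, with equality exactly on $\overline\Gamma_4$.

The function $d$ is continuous. Indeed, $\mathsf C$ is monotone in the link capacities. Scaling them all by $t\le1$ leaves at least $t\mathsf C$, by transmitting only for a fraction $t$ of the time. The capacities in the table are positive and continuous in $\varphi$.

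Suppose that a formula $\Phi$ satisfies $\mathsf C-\Phi=o(T)$ for every $\varphi$. The channel parameters are either $0$ or monomials with rational exponents in $t_0=2^T$ and $t_I=2^{T\varphi(I)}$. So each function $f$ occurring in $\Phi$ is semialgebraic in $t=(t_0,(t_I))$. It therefore satisfies an identity
$$\sum_jp_j(t)f^j=0,$$
with polynomials $p_j$ not all zero.

Call $\varphi$ *generic* if $1$ and its coordinates are linearly independent over $\mathbb Q$. For generic $\varphi$, each nonzero $p_j$ has a single dominant monomial as $T\to\infty$. Hence $\log|p_j|=\lambda_j(\varphi)T+O(1)$, where $\lambda_j$ belongs to a fixed finite list of affine functions.

Since $f>0$ and the terms of the identity add up to zero, the two largest terms have bounded ratio. So for every large $T$ there are $j\ne j'$ with
$$(j-j')\log f=\big(\lambda_{j'}(\varphi)-\lambda_j(\varphi)\big)T+O(1).$$
Linear combinations, maxima and minima preserve estimates of this kind. There are thus affine functions $L_1,\dots,L_m$ such that
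$$d(\varphi)\in\{L_1(\varphi),\dots,L_m(\varphi)\}$$
for all generic $\varphi$. Generic points are dense and $d$ is continuous, so this holds for all $\varphi$.

Partition the open cube into convex cells according to the signs of all $L_i-L_j$ and $L_i-1$. On each cell, $d$ equals a single $L_i$, by continuity. Hence $\{d=1\}$ is a union of cells.

The closure of $\{d=1\}$ is $\overline\Gamma_4\cap[0,1]^{15}$, since $\overline\Gamma_4$ is convex and meets the open cube. This set is convex and is a finite union of polytopes, so it is a polytope. The cone it generates is $\overline\Gamma_4$, which is then polyhedral. This contradicts (F2). ∎

### 2. Proof of Theorem III.3

We have $G>2\lambda+3A/2$. Reduce every rate by $G$. Discard the messages whose rates are no longer positive, and regard destinations with no remaining demand as ordinary nodes. Assumption (T) is preserved.

Each remaining $\rho_v$ has dropped by at least $G$, so (3) implies (4). If $D\not\subseteq\Omega$, then by (T) every clean message with source in $\Omega$ is counted in (2). So (2) implies (5), and Lemma III.2 applies. ∎

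## Appendix C: Proofs of Claims

### 1. Proof of Claim III.4

Put $b=\sum_vb_v$. Let $\mathcal Z$ consist of the sequences $e-2Hc$, where $H$ acts at each time and
$$c\in\mathbb Z^{Na},\ \ |c|_\infty<\tfrac{3K+2}2,\qquad e\in\mathbb Z^{Nb},\ \ |e|\le\big(\tfrac{3K}2+2.05\big)\sqrt{Nb}.$$
There are at most $(3K+2)^{Na}$ choices of $c$. Comparing unit cubes with the volume of a ball, there are at most $\big(\sqrt{2\pi \mathrm e}\,(\frac{3K}2+2.55)\big)^{Nb}\le(7K+11)^{Nb}$ choices of $e$. So $|\mathcal Z|\le2^{N\lambda}$.

We define $\Delta^0$ block by block, so that the states of the combined run equal the sums of the states of runs $0,\dots,3K$. This holds initially. If it holds before a block, then by linearity the link symbols add up, and $\xi=\sum_i\xi^i$. Therefore
$$\iota(\xi)=\sum_i\iota(\xi^i)-2c$$
for an integer vector $c$ in the stated range.

Put $r^0=H\iota(\xi^0)-2Hc$, and $r^i=H\iota(\xi^i)+\Delta^i$ for $i\ge1$. The combined run receives $y=z+\sum_ir^i$. Define
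$$e=\lfloor y\rceil-\sum_i\lfloor r^i\rceil,\qquad\Delta^0=e-2Hc .$$
Run $0$ then stores $\lfloor r^0\rceil+e$ modulo $p$, so the stored values add up as required.

Finally, $|e-z|_\infty\le(3K+2)/2$. This gives the bound on $|e|$ over the whole transmission. The output maps are linear, and the claim follows. ∎

### 2. Proof of Claim III.5

We first treat one channel use. For uniform $\xi_\Omega$, any real vector $\Delta$ and any vector $\eta$ over $\mathbb F_p$, we show that
$$\Pr\big(\lfloor H_\Omega\iota(\xi_\Omega)+\Delta\rceil\equiv\eta\bmod p\big)\le2^{A/2}\det(I+H_\Omega H_\Omega^{\mathsf T})^{-1/2}. \tag{14}$$

Each rounded coordinate ranges over a set of diameter at most $2\Lambda+1<p$. So the congruence fixes its value, and confines $H_\Omega\iota(\xi_\Omega)$ to a fixed cube of side $1$. Add an independent uniform variable on $[-1/p,1/p]$ to each entry of $\iota(\xi_\Omega)$. This gives a vector $x$ with independent uniform entries on $[-1,1]$. On the event in (14), $H_\Omega x$ lies in a fixed cube of side $2$.

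Let $H'$ be a nonsingular square submatrix of $H_\Omega$. Conditioning on the entries of $x$ outside its columns shows that this event has probability at most $1/|\det H'|$. By the Cauchy–Binet formula, $\det(I+H_\Omega H_\Omega^{\mathsf T})$ is the sum of the squares of at most $2^A$ minors, including the empty minor $1$. Taking the largest minor gives (14).

Now let $\Omega_b$ be the set of nodes whose states differ after $b$ blocks. These sets increase with $b$, and $\Omega_B=\Omega^*$. Two distinct states with first coordinate $1$ are linearly independent. Hence, given the past and the first run, the second run's next outputs are independent and uniform at the nodes of $\Omega_b$. At all other nodes they equal those of the first run.

For $\Omega_{b+1}=\Omega_b$ to hold, all values stored outside $\Omega_b$ must agree. By (14) and the lengths of the link vectors, this has conditional probability at most
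$$p^{\nu^2}2^{-L(c(\Omega_b)-A/2)}.$$
There are at most $(B+2)^\nu$ increasing chains of sets, and each is stationary in at least $B-\nu$ blocks. This proves the bound with $\theta=(B+2)^\nu p^{\nu^2B}$. The statement about the outputs follows from linear independence of distinct final states. ∎
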